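\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Distributed source identification for wave equations with unknown initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet wave equation with a source $\lambda(t)q(x)$ on a smooth bounded domain of any dimension. The output is the Neumann derivative on an arbitrary open part of the boundary. Neither $q$ nor the initial state is known. The observation time is only required to exceed the critical time for determining the state alone.

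We prove that, for a known profile $\lambda$ of exponential type (for instance a band-limited one), the output determines both $q$ and the initial state if and only if $\lambda$ is not an exponential polynomial. Both are also determined for chirps, Gaussian pulses and generic smooth profiles. For entire profiles with a line spectrum we find the critical density of frequencies, under a non-resonance or exact observability assumption. For a class of band-limited profiles we find the exact order of the stability modulus. Finally, the profile itself can be recovered if it is entire and not mean-periodic, within the class of spatial factors that radiate at every frequency.
\end{abstract}

\noindent{\bf AMS subject classifications.} 35R30, 35L05, 93B07.

\section{Introduction}

Auroux and Blum \cite{AB} introduced back-and-forth observers in order to estimate an initial state from a record of finite length. Ramdani, Tucsnak and Weiss \cite{RTW} developed the method for infinite-dimensional systems, with a known forcing term. Chapouly and Mirrahimi \cite{CM} turned to the complementary problem. They identify a harmonic source $q(x)\cos(\omega t)$ in a wave equation that starts from rest. They also point out that the knowledge of the initial state cannot be dropped, because the system formed by the wave and the source is not observable.

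A record, however, often starts when the medium is already vibrating. We therefore ask for which excitations the source and the initial state can be found together, and how long one has to observe.

Let $\Omega\subset\R^d$, $d\ge1$, be a smooth bounded connected domain. More generally, $\overline\Omega$ may be any smooth compact connected Riemannian manifold with nonempty boundary. Let $\Gamma$ be \emph{any} nonempty open subset of $\partial\Omega$, and set
$$L:=\sup_{x\in\Omega}\dist(x,\Gamma),$$
where distances are measured along paths in $\overline\Omega$. Our system is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
u_{tt}-\Delta u=\lambda(t)q(x),\quad (t,x)\in(0,T)\times\Omega,\\
u=0,\quad (t,x)\in(0,T)\times\partial\Omega,\\
u(0,\cdot)=u_0,\quad u_t(0,\cdot)=u_1,\\
y=\partial_\nu u|_{(0,T)\times\Gamma},
\end{array}\right.
\end{equation}
and the unknown is $\zeta=(u_0,u_1,q)\in\mathcal X:=H^1_0(\Omega)\times L^2(\Omega)\times L^2(\Omega)$. Functions may be complex-valued. For $\lambda\in L^2(0,T)$, hidden regularity \cite{Lions} shows that $\Psi_\lambda:\zeta\mapsto y$ is bounded from $\mathcal X$ to $L^2((0,T)\times\Gamma)$. We call the profile $\lambda$ \emph{identifying} if $\Psi_\lambda$ is injective.

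Let $\mathcal O$ be the space of entire functions, with locally uniform convergence. For $\lambda\in\mathcal O$, let $\mathcal T(\lambda)$ be the closed span of the translates $\lambda(\cdot+s)$, $s\in\C$. Following Schwartz \cite{Schwartz}, $\lambda$ is \emph{mean-periodic} if $\mathcal T(\lambda)\ne\mathcal O$. An \emph{exponential polynomial} is a finite linear combination of functions $t^je^{ikt}$, $k\in\C$. Our main result is the following.

\begin{theorem}\label{main}
Let $T>2L$.
\begin{itemize}
\item[(i)] Every entire profile that is not mean-periodic is identifying. This applies to $\cos(\omega t+\beta t^2)$ and to $e^{-\beta t^2}\cos(\omega t)$, for all $\omega\in\R$ and $\beta>0$.
\item[(ii)] An entire profile of exponential type is identifying if and only if it is not an exponential polynomial.
\item[(iii)] The identifying profiles form a dense $G_\delta$ set in $C^\infty([0,T])$ and in $L^2(0,T)$.
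\end{itemize}
\end{theorem}

\begin{remark}
The time $2L$ cannot be lowered. If $T<2L$, a free wave whose state at time $T/2$ is supported at distance more than $T/2$ from $\Gamma$ has zero output. In the setting $\Omega=(0,1)$, $\Gamma=\{0\}$ of \cite{CM}, one has $2L=2$.
\end{remark}

Thus, among band-limited signals, the obstruction found in \cite{CM} occurs exactly for those produced by a finite-dimensional autonomous linear system. An arbitrarily small drift of the frequency removes it. The third unknown function then costs neither additional time nor a geometric condition.

We complete this statement in three directions, again for $T>2L$.
\begin{itemize}
\item For entire profiles with a symmetric, separated line spectrum of uniform density, the critical density is $L/\pi$. The positive half of this result assumes non-resonance or exact observability (Theorem \ref{nyq}).
\item For band-limited profiles such as $\cos(\omega t)\sin(\beta t)/(\beta t)$, the best accuracy at noise level $\delta$ is of exact order $\log\log(1/\delta)/\log(1/\delta)$. Here the unknown is bounded in $\mathcal X$ and the error is measured with one derivative less (Theorem \ref{stab}).
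\item An entire profile that is not mean-periodic need not be known, if the spatial factors are required to radiate at every frequency. This requirement is generic when $d\ge2$ (Theorem \ref{blind}).
\end{itemize}
We do not classify individual profiles that are not entire, and we do not treat $T=2L$.

With a known initial state, source identification is classical under exact observability \cite{Yamamoto,ASTT}. Kian, Liu and Yamamoto \cite{KLY} treat an arbitrary interior observation set, still starting from rest. They also recover $\lambda$ when it is known on an initial interval. If $\lambda$ vanishes for more than $2L$ units of time and is then switched on, one can find the state first, by Tataru's theorem \cite{Tataru}, and the source afterwards. This needs a silent period and a total time above $3L$. Loreti, Sforza and Yamamoto \cite{LSY} determine the source and the initial state together for time-fractional equations, by an argument that excludes the orders $1$ and $2$. We know of no earlier result of the type of Theorem \ref{main} for the wave equation. Its hypothesis plays the role of persistency of excitation in system identification \cite{Willems,LM}.

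The main difficulty is that, without the geometric control condition \cite{BLR}, the output controls the state only logarithmically. One therefore cannot directly pass to the limit in combinations of translates of an unobservable solution. We iterate the estimate of Laurent and L\'eautaud \cite{LL} over all time derivatives. This shows that an unobservable solution with an entire source is entire in time, and that it depends \emph{continuously} on the source at complex times. Laurent and Loyola \cite{LLo} prove propagation of analyticity in time for semilinear waves, under the geometric control condition.

Section 2 reduces the problem to one about Helmholtz equations. Section 3 contains the proof of Theorem \ref{main} and the case of line spectra. Section 4 deals with stability and reconstruction, and Section 5 with unknown profiles. The basic estimate is proved in the Appendix.

\section{An equivalent multi-frequency problem}

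Let $H=L^2(\Omega)$, with norm $\|\cdot\|$. Let $A=-\Delta$ on $\mathcal D(A)=H^2\cap H^1_0$, with an orthonormal basis of eigenfunctions $Ae_n=\omega_n^2e_n$, $0<\omega_1\le\omega_2\le\dots$. We write
$$Bv=\partial_\nu v|_\Gamma,\qquad \mathcal D_0=\{v\in\mathcal D(A):Bv=0\},\qquad A_0=A|_{\mathcal D_0},\qquad D_t=-i\partial_t .$$
The spaces $\mathcal D_0$, $X=H^1_0\times L^2$ and $X_-=L^2\times H^{-1}$ are normed by powers of $A$.

A \emph{solution with source $f$} is a solution of $u''+Au=f$ such that $U=(u,u')$ is continuous with values in $X$. Its output is $Bu$. One has $U'=\mathcal AU+(0,f)$, where $\mathcal A(v,w)=(w,-Av)$. This operator is skew-adjoint in $X_-$ and maps $X$ isometrically onto $X_-$. The letter $C$ denotes constants that may change from line to line.

We introduce the space
$$\mathcal N:=\{u''+Au:\ u:\C\to\mathcal D_0\text{ is entire}\}.$$
It does not depend on $T$. It is invariant under complex translations, under differentiation and under $t\mapsto-t$.

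For $k\in\C$ and an integer $m\ge1$, put $m'=m$ if $k\neq0$ and $m'=\lceil m/2\rceil$ if $k=0$. We say that $q\in H$ is \emph{non-radiating at $(k,m)$} if $q\in\Ran(A_0-k^2)^{m'}$. For $m=1$, this means that $-\Delta v-k^2v=q$ has a solution with $v=0$ on $\partial\Omega$ and $\partial_\nu v=0$ on $\Gamma$. The \emph{spectrum} of $\lambda\in\mathcal O$ is the set of pairs $(k,m)$ such that $t^{m-1}e^{ikt}\in\mathcal T(\lambda)$.

This section establishes two results.

\begin{proposition}\label{entire}
Let $T>2L$ and let $f:\C\to H$ be entire. Every solution on $[0,T]$ with source $f$ and zero output extends to an entire function $u:\C\to\mathcal D_0$. In particular $f\in\mathcal N$. Moreover
\begin{equation}\label{cont}
\max_{|t|\le r}\|Au(t)\|\le C\max_{|t|\le Cr}\|f(t)\|,\qquad r\ge1,
\end{equation}
where $C\ge 1$ depends only on $\Omega$, $\Gamma$ and $T$.
\end{proposition}

\begin{proposition}\label{equiv}
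Let $T>2L$, $\lambda\in\mathcal O$ and $q\in H$.
\begin{itemize}
\item[(i)] There is an initial state with $\Psi_\lambda(u_0,u_1,q)=0$ if and only if $q$ is non-radiating at every point of the spectrum of $\lambda$.
\item[(ii)] If $q\ne0$, then $q$ is non-radiating at no more than $C_*r+C(q)$ pairs $(k,m)$ with $|k|\le r$. The constant $C_*$ depends only on $\Omega$ and $\Gamma$.
\end{itemize}
\end{proposition}

Both rest on one estimate. Fix $\varepsilon\in(0,1]$ with $T-4\varepsilon>2L$, and set
$$I=[\varepsilon,T-\varepsilon],\qquad I'=[2\varepsilon,T-2\varepsilon],\qquad t_0=2\varepsilon.$$
Let $\phi_J$ be the $J$-fold convolution of the uniform probability density on $[-\varepsilon/J,\varepsilon/J]$. These are the kernels behind the analytic cutoffs of Ehrenpreis and H\"ormander \cite{Hormander}. They are supported in $[-\varepsilon,\varepsilon]$. They converge weakly to the Dirac mass, since their variance is $\varepsilon^2/(3J)$. For $0\le j\le J$, the derivative $\phi_J^{(j)}$ is a measure whose total variation satisfies
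\begin{equation}\label{tv}
\|\phi_J^{(j)}\|_{TV}\le(J/\varepsilon)^j .
\end{equation}
The proof of the next proposition is postponed to the Appendix.

\begin{proposition}\label{key}
There are $C,\gamma,R\ge1$ with the following property. For every solution on $I$ with source $f\in C(I;H)$, and all integers $0\le m<J$,
\begin{multline}\label{keyest}
\frac{\|(\phi_J*U)^{(m)}(t_0)\|_{X_-}}{\gamma^m\,m!}\le C\sum_{j=m}^{J-1}\frac{R^j}{j!}\max_{I'}\|(\phi_J*f)^{(j)}\|\\
+Ce^{RJ/\varepsilon}\|Bu\|_{L^2(I\times\Gamma)}+e^{-J}\max_I\|U\|_{X_-}.
\end{multline}
\end{proposition}

\textbf{Proof of Proposition \ref{entire}.}
Write $M(r)=\max_{|t|\le r}\|f(t)\|$ and let $\rho\ge2R$. By Cauchy's inequalities,
$$\max_{I'}\|(\phi_J*f)^{(j)}\|\le j!\,\rho^{-j}M(\rho+T).$$
Hence the sum in \eqref{keyest} is at most $2(R/\rho)^mM(\rho+T)$.

Each coefficient $c_n(t)=\langle u(t),e_n\rangle$ solves $c_n''+\omega_n^2c_n=\langle f,e_n\rangle$, so it is entire. In particular $(\phi_J*c_n)^{(m)}(t_0)\to c_n^{(m)}(t_0)$ as $J\to\infty$. Since the output vanishes, \eqref{keyest} and Fatou's lemma give
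$$\Big(\sum_n|c_n^{(m)}(t_0)|^2\Big)^{1/2}\le C\,m!\,\Big(\frac{\gamma R}{\rho}\Big)^mM(\rho+T),\qquad m\ge0 .$$
Take $\rho=2\gamma Rr$ with $r\ge1$ and sum the Taylor series at $t_0$. We find that $u$ is the restriction of an $H$-valued entire function, with
$$\|u(t)\|\le CM(2\gamma Rr+T)\quad\text{for }|t-t_0|\le r.$$

The identity $Au=f-u''$ holds coefficient by coefficient on $\C$. Thus $u$ is entire with values in $\mathcal D(A)$, and Cauchy's inequality for $u''$ gives \eqref{cont}. Finally, the entire function $Bu$ vanishes on $(0,T)$, hence everywhere.\cqfd

We record three consequences, taking $T=2L+1$ in Proposition \ref{entire}.

(a) For $f\in\mathcal N$, the function $u$ in the definition of $\mathcal N$ is unique. We denote it by $u[f]$. It depends linearly on $f$, and $u[f']=u[f]'$.

(b) There is $R_0=R_0(\Omega,\Gamma)$ with the following property: if $f_j\in\mathcal N$ converge uniformly on $\{|t|\le R_0\}$ to an entire function $f$, then $f\in\mathcal N$. Indeed, take $R_0=C(T+1)$. By \eqref{cont}, $u[f_j]$ converges in $\mathcal D_0$, uniformly on $\{|t|\le T+1\}$. The limit is a solution on $[0,T]$ with source $f$ and zero output, so Proposition \ref{entire} applies to it.

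(c) Applying \eqref{cont} to $e^{ikt}v$, we get
\begin{equation}\label{hautus}
\|Av\|\le Ce^{C|k|}\|(A-k^2)v\|,\qquad v\in\mathcal D_0,\ k\in\C .
\end{equation}
Hence $A_0-z$ is injective and has closed range, for every $z\in\C$.

\medskip
\textbf{Proof of Proposition \ref{equiv}.}
Set $\mathcal V_q:=\{\alpha\in\mathcal O:\alpha q\in\mathcal N\}$. By (b), this is a closed subspace of $\mathcal O$. It has the same invariances as $\mathcal N$. We begin by finding the exponential monomials it contains.

\begin{lemma}\label{mono}
One has $t^{m-1}e^{ikt}\in\mathcal V_q$ if and only if $q$ is non-radiating at $(k,m)$.
\end{lemma}

\textbf{Proof of Lemma \ref{mono}.}
Let $p$ be a polynomial of degree $N\ge1$, and let $\check p(a,b)=(p(a)-p(b))/(a-b)$. For $g\in\mathcal D(A_0^N)$ and $\alpha\in\mathcal O$, the function $u=\check p(A,D_t^2)(\alpha g)$ is entire with values in $\mathcal D_0$. It satisfies
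\begin{equation}\label{div}
u''+Au=\alpha\,p(A)g-\big(p(D_t^2)\alpha\big)\,g .
\end{equation}
The choice $p(z)=(z-k^2)^{m'}$, $\alpha=t^{m-1}e^{ikt}$ proves the ``if'' part.

Conversely, assume $t^{m-1}e^{ikt}\in\mathcal V_q$ and put $P=D_t^2-k^2$. Then $\mathcal V_q$ contains a function $\alpha$ such that
$$P^{m'}\alpha=0,\qquad P^j\alpha(0)=0\ \ (0\le j<m'-1),\qquad P^{m'-1}\alpha(0)=1 .$$
Indeed, if $k\ne0$, differentiation and reflection show that $\mathcal V_q$ contains all solutions of $P^{m'}\alpha=0$. If $k=0$, take a multiple of $t^{2m'-2}$.

Let $u=u[\alpha q]$ and $v_j=P^ju(0)\in\mathcal D_0$. By (a), $v_{m'}=0$. The equation gives
$$(A-k^2)v_j=v_{j+1}+P^j\alpha(0)\,q.$$
Therefore $q=(A_0-k^2)^{m'}v_0$.\cqfd

By Proposition \ref{entire}, the initial state in (i) exists if and only if $\lambda\in\mathcal V_q$, that is, if and only if $\mathcal T(\lambda)\subset\mathcal V_q$. Schwartz's theorem \cite{Schwartz} states that every closed translation-invariant subspace of $\mathcal O$ is the closed span of the functions $t^je^{ikt}$ that it contains. Together with Lemma \ref{mono}, this proves (i).

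For (ii) we test at the eigenfrequencies, as Eller and Valdivia \cite{EV} do for the Helmholtz equation. Since $\Ran(A-\omega_n^2)$ is orthogonal to $e_n$, Lemma \ref{mono} gives
\begin{equation}\label{res}
e^{i\omega_nt}\in\mathcal V_q\quad\Longrightarrow\quad\langle q,e_n\rangle=0 .
\end{equation}
Choose $n$ with $\langle q,e_n\rangle\ne0$. By (b) and the Hahn--Banach theorem, some measure $\mu$ on $\{|t|\le R_0\}$ annihilates $\mathcal V_q$ but not $e^{i\omega_nt}$. The entire function $\Phi(k)=\int e^{ikt}d\mu(t)$ satisfies $|\Phi(k)|\le Ce^{R_0|k|}$ and $\Phi(\omega_n)\ne0$. It vanishes to order at least $m$ at $k$ whenever $q$ is non-radiating at $(k,m)$. Jensen's formula, centered at $\omega_n$, gives (ii) with $C_*=eR_0$.\cqfd

\section{Observability analysis}

\subsection{Entire and generic profiles}

\textbf{Proof of Theorem \ref{main}.}

\underline{Step 1: proof of (i).}
Let $\lambda\in\mathcal O$ not be mean-periodic, and let $\Psi_\lambda(u_0,u_1,q)=0$. Then $\mathcal O=\mathcal T(\lambda)\subset\mathcal V_q$. Hence $q=0$ by \eqref{res}, and $u=0$ by \eqref{cont}.

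For the two examples, let $\mu$ be a compactly supported measure on $\C$ such that $\int\lambda(t+s)\,d\mu(s)=0$ for all $t$. By the Hahn--Banach theorem, it suffices to show that $\mu$ annihilates $\mathcal O$.

For the Gaussian pulse, take the Fourier transform in $t\in\R$. This gives $\widehat\lambda(k)\int e^{iks}d\mu(s)=0$, with $\widehat\lambda(k)>0$. So $\mu$ annihilates all polynomials, hence $\mathcal O$.

For the chirp, put $\varphi(t)=\omega t+\beta t^2$. The condition reads
$$e^{i\varphi(t)}\Phi_+(t)+e^{-i\varphi(t)}\Phi_-(t)=0,\qquad\Phi_\pm(t)=\int e^{\pm i\varphi(s)\pm2i\beta ts}\,d\mu(s).$$
The functions $\Phi_\pm$ have exponential type. An entire quotient of two functions of exponential type has exponential type \cite{Levin}, whereas $e^{2i\varphi}$ does not. Hence $\Phi_+=0$. Thus $\mu$ annihilates all the functions $s^je^{i\varphi(s)}$, and their span is dense in $\mathcal O$.

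\underline{Step 2: proof of (ii).}
An exponential polynomial satisfies $p(D_t^2)\lambda=0$ for some nonconstant polynomial $p$. Take $0\ne g\in C_c^\infty(\Omega)$ and $q=p(A)g$. Then $q\ne0$ by \eqref{hautus}, and $\lambda q\in\mathcal N$ by \eqref{div}. So $\lambda$ is not identifying. Such sources, non-radiating at finitely many frequencies, are well known \cite{ACTV}.

For the converse, by (i) it is enough to recall the classical fact that a mean-periodic function $\lambda$ of exponential type is an exponential polynomial. Write
$$\lambda(t)=\frac1{2\pi i}\oint e^{zt}b(z)\,dz,$$
where the Borel transform $b$ is holomorphic outside a disc and vanishes at infinity. Let $\mu$ be a nonzero continuous functional on $\mathcal O$ that annihilates $\mathcal T(\lambda)$, and let $\Phi(z)=\mu(e^{z\,\cdot})$. Then $\Phi\not\equiv0$, and
$$\oint z^j\Phi(z)b(z)\,dz=2\pi i\,\mu(\lambda^{(j)})=0,\qquad j\ge0.$$
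So $\Phi b$ extends to an entire function. Thus $b$ is meromorphic on the Riemann sphere, hence rational, and $\lambda$ is an exponential polynomial.

\underline{Step 3: proof of (iii).}
By \eqref{cont}, a nonzero element of $\ker\Psi_\lambda$ has $q\ne0$. The non-identifying profiles therefore form the union, over $j,n\ge1$, of the sets
$$F_{j,n}=\{\lambda:\ \text{some }\zeta\in\ker\Psi_\lambda\text{ has }\|\zeta\|_{\mathcal X}\le j\text{ and }\langle q,e_n\rangle=1\}.$$
Each $F_{j,n}$ is closed, because balls of $\mathcal X$ are weakly compact and
$$\|\Psi_\lambda-\Psi_{\tilde\lambda}\|\le C\|\lambda-\tilde\lambda\|_{L^2(0,T)}.$$
By (ii), the profile $p(t)+\eta\,t^{-1}\sin t$ is identifying for every polynomial $p$ and every $\eta\ne0$. These profiles are dense in both spaces. The same argument applies to the spaces of real-valued profiles.\cqfd

\subsection{Line spectra}

We now consider infinite sums of harmonic excitations. Let $\Lambda=-\Lambda\subset\R$ be separated, which means that its gaps are bounded below. Assume that $\Lambda$ has a uniform density:
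$$r^{-1}\,\#\big(\Lambda\cap[a,a+r]\big)\to\dens\Lambda\quad\text{as }r\to\infty,\text{ uniformly in }a\in\R.$$
We call $\Lambda$ \emph{non-resonant} if, for some $p$, one has $\inf_n\big||k|-\omega_n\big|\ge|k|^{-p}$ for all but finitely many $k\in\Lambda$. We say that \emph{exact observability} holds if, for some $T_0$, all solutions with zero source satisfy
$$\|U(0)\|_X\le C\|Bu\|_{L^2((0,T_0)\times\Gamma)}.$$
This is the case under the assumptions of \cite{BLR}.

\begin{theorem}\label{nyq}
Let $\lambda(t)=\sum_{k\in\Lambda}c_ke^{ikt}$, where all $c_k\ne0$ and $\sum|c_k|e^{r|k|}<\infty$ for every $r$.
\begin{itemize}
\item[(i)] If $\dens\Lambda<L/\pi$, then $\lambda$ is not identifying, whatever $T$ is.
\item[(ii)] Let $\dens\Lambda>L/\pi$ and $T>2L$. If $\Lambda$ is non-resonant, or if exact observability holds, then $\lambda$ is identifying.
\end{itemize}
Moreover, $s\Lambda$ is non-resonant for almost every $s>0$.
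\end{theorem}

\textbf{Proof of Theorem \ref{nyq}.}
We use the theorems of Beurling and Kahane (see \cite{OU}). For a separated set with a uniform density, the family $(e^{ikt})_{k\in\Lambda}$ is a frame of $L^2(-\ell,\ell)$ if $\ell<\pi\dens\Lambda$. It is a Riesz sequence in that space if $\ell>\pi\dens\Lambda$. Let $PW_\ell$ denote the space of Fourier transforms of functions in $L^2(-\ell,\ell)$.

\underline{Step 1: proof of (i).}
Choose $\ell$ with $\pi\dens\Lambda<\ell<L$. Choose a nonzero $g\in C_c^\infty(\Omega)$ with $g\ge0$, supported at distance more than $\ell$ from $\Gamma$. For even $\Phi\in PW_\ell$, the function $\Phi(\sqrt A)g$ is a superposition of the waves $\cos(s\sqrt A)g$ with $|s|\le\ell$. By finite speed of propagation, it belongs to $\mathcal D_0$.

The Riesz property for $\Lambda\cup\{\pm\omega_1\}$ provides $\Phi\in PW_\ell$ equal to $1$ at $\pm\omega_1$ and to $0$ on $\Lambda\setminus\{\pm\omega_1\}$. After symmetrization, $\Phi$ is even. Since $e_1$ can be taken positive in $\Omega$, we have $\langle\Phi(\sqrt A)g,e_1\rangle=\langle g,e_1\rangle\ne0$. Hence, by \eqref{hautus},
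$$q:=(A-\omega_1^2)\Phi(\sqrt A)g\ne0 .$$
For $k\in\Lambda$, the function $\Phi_k(\xi)=(\xi^2-\omega_1^2)\Phi(\xi)/(\xi^2-k^2)$ is an even element of $PW_\ell$, and $q=(A_0-k^2)\Phi_k(\sqrt A)g$. So $e^{ikt}\in\mathcal V_q$ for all $k\in\Lambda$. As $\mathcal V_q$ is closed, $\lambda\in\mathcal V_q$.

\underline{Step 2: proof of (ii).}
Let $\Psi_\lambda(u_0,u_1,q)=0$, so that $\lambda\in\mathcal V_q$. For $k\in\Lambda$, the means
$$\frac1{2r}\int_{-r}^r\lambda(t+s)e^{-iks}\,ds$$
converge in $\mathcal O$ to $c_ke^{ikt}$ as $r\to\infty$. Hence $q=(A-k^2)v_k$ with $v_k\in\mathcal D_0$.

The norms $\|v_k\|$, and therefore also $\|Av_k\|$, grow at most polynomially in $k$. In the non-resonant case this follows from the spectral theorem. Under exact observability, $e^{ikt}v_k$ has zero output, so the free wave with the same initial state has output at most $C\|q\|$. This gives $\|v_k\|\le C\|q\|$.

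Choose $L<\ell<\ell'<\pi\dens\Lambda$ and fix $n$. By the frame property, $e^{i\omega_nt}=\sum b_ke^{ikt}$ in $L^2(-\ell',\ell')$, with $\sum|b_k|^2<\infty$. Convolve this identity with a smooth function supported in $(\ell-\ell',\ell'-\ell)$ whose Fourier transform equals $1$ at $\omega_n$. We obtain
$$e^{i\omega_nt}=\sum_{k\in\Lambda}a_ke^{ikt}\quad\text{on }[-\ell,\ell],$$
with rapidly decreasing $a_k$. Then $\sum a_ke^{ikt}v_k$ is a solution on $[-\ell,\ell]$ with source $e^{i\omega_nt}q$ and zero output. Since $2\ell>2L$, Proposition \ref{entire} gives $e^{i\omega_nt}\in\mathcal V_q$. As $n$ is arbitrary, \eqref{res} gives $q=0$, and then $u=0$.

\underline{Step 3: dilations.}
Let $s$ range over a compact subinterval of $(0,\infty)$, and let $k\in\Lambda$ be large and positive. By Weyl's law, the set of $s$ for which some $\omega_n$ lies within $(sk)^{-d-1}$ of $sk$ has measure $O(k^d\cdot k^{-d-2})=O(k^{-2})$. This is summable over $\Lambda$, and the Borel--Cantelli lemma concludes the proof.\cqfd

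\begin{remark}
For an entire periodic profile containing all its harmonics, the critical period is $2L$. Consider also the frequency-modulated signal $\cos(\omega t+\beta\sin\eta t)$, with $0<\beta<2$, $\eta>0$ and $2\omega\notin\eta\mathbb Z$. No Bessel function of integer order vanishes at $\beta$, so $\Lambda=\pm\omega+\eta\mathbb Z$. This signal is never identifying if $\eta>2\pi/L$. For $T>2L$, it is identifying for almost every $(\omega,\eta)$ with $\eta<2\pi/L$.
\end{remark}

\section{Estimator design}

\subsection{Stability}

In this subsection we assume that
\begin{equation}\label{band}
\lambda(t)=\int e^{ik(t-t_1)}\,d\sigma(k),
\end{equation}
where $t_1\in\R$ and $\sigma$ is a finite positive measure supported in some interval $[-K,K]$. We also assume that, on some nontrivial interval, $\sigma$ dominates a positive multiple of Lebesgue measure. An example is $\cos(\omega t)\sin(\beta t)/(\beta t)$ with $\beta>0$. Put $\mathcal X_-=X_-\times H^{-1}(\Omega)$ and
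$$\varpi(\delta):=\sup\{\|\zeta\|_{\mathcal X_-}:\ \|\zeta\|_{\mathcal X}\le1,\ \|\Psi_\lambda\zeta\|_{L^2}\le\delta\}.$$

\begin{theorem}\label{stab}
Let $T>2L$ and let $\lambda$ be as above. There is $C>0$ such that, for all small $\delta>0$,
$$\frac1C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}\le\varpi(\delta)\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)} .$$
\end{theorem}

The lower bound holds even when the whole boundary is observed. The upper bound loses only the factor $\log\log(1/\delta)$ compared with the estimate of \cite{LL} for the state alone.

\medskip
\textbf{Proof of Theorem \ref{stab}.}
For the upper bound we prove that, for all large integers $N$,
\begin{equation}\label{interp}
\|\zeta\|_{\mathcal X_-}\le\frac CN\,E+N^{CN}\|y\|_{L^2},\qquad E:=\|\zeta\|_{\mathcal X},\quad y=\Psi_\lambda\zeta .
\end{equation}
It then suffices to take the largest $N$ with $N^{CN+1}\delta\le1$.

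\underline{Step 1: two filters that almost annihilate the profile.}
Extend $u$ to all real times as a solution with source $\lambda q$. Let $J=\lceil3N\log N\rceil$. The Fourier transform of $\phi_J$ is $\widehat\phi_J(k)=\big(\sin(\varepsilon k/J)/(\varepsilon k/J)\big)^J$, so
\begin{equation}\label{phihat}
e^{-k^2/J}\le\widehat\phi_J(k)^2\le1,\qquad|k|\le J .
\end{equation}
The measure $\sigma_J=\widehat\phi_J^{\,2}\sigma$ therefore lies between $\sigma/2$ and $\sigma$ for large $N$. The function $\widetilde U=\phi_J*\phi_J*U$ is the state of a solution with source $\tilde\lambda q$, where $\tilde\lambda(t)=\int e^{ik(t-t_1)}d\sigma_J(k)$.

Let $p_j$ be the orthonormal polynomials of $\sigma_J$, and let
$$r_j(\xi)=\int\frac{p_j(k)-p_j(\xi)}{k-\xi}\,d\sigma_J(k).$$
The $p_j$ are bounded in $L^2$ of a fixed interval, uniformly in $j$ and $J$. Expanding them in the Legendre polynomials of that interval, we see that the moduli of the coefficients of $p_j$ add up to at most $C^{j+1}$. The same then holds for $r_j$. Integrating the Christoffel--Darboux formula against $\sigma_J$ gives
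\begin{equation}\label{wronsk}
a_N\,(p_Nr_{N+1}-p_{N+1}r_N)\equiv1,\qquad a_N:=\int k\,p_Np_{N+1}\,d\sigma_J,\quad|a_N|\le K .
\end{equation}

Let $j\in\{N,N+1\}$. The source of $p_j(D_t)\widetilde U$ is $\beta_jq$, where
$$\beta_j(t)=\int p_j(k)\,e^{ik(t-t_1)}\,d\sigma_J(k).$$
By orthogonality, the first $N$ terms of the exponential series do not contribute. Hence $|\beta_j|\le C^NN^{-N}$ on the disc $|t|\le2R+T+|t_1|$.

By \eqref{tv}, the measure $p_j(D_t)\phi_J$ has total variation at most
$$C^{N+2}(J/\varepsilon)^{N+1}\le N^{2N}$$
for large $N$. Apply Proposition \ref{key} with $m=0$ to the solution $(p_j(D_t)\phi_J)*u$. By Cauchy's inequalities, the first term on the right of \eqref{keyest} is at most $C^NN^{-N}E$. The second is at most $N^{CN}\|y\|_{L^2}$. The third is at most $Ce^{-J}N^{2N}E\le CN^{-N}E$. Duhamel's formula in $X_-$ carries the resulting bound from $t_0$ to $t_1$. So $W_j:=p_j(D_t)\widetilde U(t_1)$ satisfies
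\begin{equation}\label{Wj}
\|W_j\|_{X_-}\le C^NN^{-N}E+N^{CN}\|y\|_{L^2},\qquad j=N,\,N+1 .
\end{equation}

\underline{Step 2: separation of the state and the source.}
Let $\mathcal H=-i\mathcal A$ and $b=(0,q)$. Let $\Pi$ be the spectral projector of $\mathcal H$ on $[-cN,cN]$. The constant $c\in(0,1]$ will be fixed below, and we take $N\ge1/c$. We have
$$D_t\Pi\widetilde U=\mathcal H\Pi\widetilde U-i\tilde\lambda\,\Pi b,\qquad D_t^l\tilde\lambda(t_1)=\int k^l\,d\sigma_J .$$
Iterating the first identity and using the second, we get
$$\Pi W_j=p_j(\mathcal H)\,\Pi\widetilde U(t_1)-i\,r_j(\mathcal H)\,\Pi b,\qquad j=N,\,N+1 .$$
By \eqref{wronsk}, this system can be solved by Cramer's rule. This yields
\begin{equation}\label{cramer}
\|\Pi\widetilde U(t_1)\|_{X_-}+\|\Pi b\|_{X_-}\le(CcN)^{N+1}\big(\|W_N\|_{X_-}+\|W_{N+1}\|_{X_-}\big).
\end{equation}

Duhamel's formula also gives
$$\big\|\Pi\widetilde U(t_1)-\widehat\phi_J(\mathcal H)^2e^{it_1\mathcal H}\,\Pi U(0)\big\|_{X_-}\le C\|\Pi b\|_{X_-},$$
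and $\widehat\phi_J^{\,2}\ge e^{-N}$ on $[-N,N]$ by \eqref{phihat}. Combining this with \eqref{Wj} and \eqref{cramer}, we obtain
$$\|\Pi U(0)\|_{X_-}+\|\Pi b\|_{X_-}\le N(C_1c)^NE+N^{CN}\|y\|_{L^2},$$
where $C_1\ge1$ does not depend on $c$. We fix $c=1/(2C_1)$. Since $\|(1-\Pi)V\|_{X_-}\le\|V\|_X/(cN)$ for all $V\in X$, estimate \eqref{interp} follows.

\underline{Step 3: the lower bound.}
In a coordinate chart, let $g_0=\chi e^{iNx_1}$, where $\chi\in C_c^\infty(\Omega)$ is fixed and $\|\chi\|=1$. Then $\|A^{1/2}g_0\|\le C_0N$. One integration by parts gives $\|A^{-1/2}g_0\|\le C_0/N$. So at least half of the mass of the spectral measure of $g_0$ for $\sqrt A/N$ lies in $S=[1/(2C_0),2C_0]$.

Let $\theta(\xi)=\sin(\eta\xi)/(\eta\xi)$, where $\eta>0$ satisfies $2C_0\eta<\pi$ and $3\eta<\dist(\operatorname{supp}\chi,\partial\Omega)$. Put $h(\xi)=\xi^2\theta(\xi)^3$ and
$$g=\theta(\sqrt A/N)^{3N}g_0,\qquad q=A^Ng=N^{2N}h(\sqrt A/N)^Ng_0 .$$
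By finite speed of propagation, $g\in C_c^\infty(\Omega)$.

There are $h_0,M>0$ such that $|h|\ge h_0$ on $S$ and $|h|\le h_0/2$ on $[M,\infty)$. Hence $\|q\|\ge\frac12(h_0N^2)^N$. For $N\ge2$, the part of $q$ at frequencies above $MN$ therefore has norm at most $\|q\|/2$. Since $\|g\|\le1$, we obtain, using interpolation for the second bound,
\begin{equation}\label{qg}
\|q\|_{H^{-1}}\ge\frac{\|q\|}{2MN},\qquad\|A^{N-s}g\|\le2(h_0N^2)^{-s}\|q\|\quad(0\le s\le N).
\end{equation}

By \eqref{div}, the function $w=\sum_{j<N}(D_t^{2j}\lambda)A^{N-1-j}g$ has zero output and source $\lambda q-(D_t^{2N}\lambda)g$. Set $\zeta=(w(0),w'(0),q)$. As $|D_t^l\lambda|\le CK^l$ on $\R$, \eqref{qg} gives $\|\zeta\|_{\mathcal X}\le2\|q\|$ for large $N$. Moreover, $\Psi_\lambda\zeta$ is the output produced from rest by the source $(D_t^{2N}\lambda)g$. Thus, for large $N$,
$$\|\Psi_\lambda\zeta\|_{L^2}\le CK^{2N}\|g\|\le N^{-N}\|q\| .$$
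Dividing $\zeta$ by $2\|q\|$, we get $\varpi(N^{-N})\ge1/(4MN)$. We conclude by taking the smallest $N$ with $N^{-N}\le\delta$.\cqfd

\subsection{Asymptotic analysis}

This accuracy is attained by a standard procedure that alternates a forward and a backward wave equation. Let $y^\delta$ be a measurement with $\|y^\delta-\Psi_\lambda\zeta\|_{L^2}\le\delta$. Fix $0<\tau\le\|\Psi_\lambda\|^{-2}$ and start from $\hat\zeta_0=0$. Given $\hat\zeta_n$, solve \eqref{sys} with these data and call the output $\hat y_n$. Then solve, in the sense of transposition,
$$\left\{\begin{array}{l}
\psi_{tt}-\Delta\psi=0,\quad(t,x)\in(0,T)\times\Omega,\\
\psi=\mathbf 1_\Gamma\,(y^\delta-\hat y_n),\quad(t,x)\in(0,T)\times\partial\Omega,\\
\psi(T,\cdot)=\psi_t(T,\cdot)=0,
\end{array}\right.$$
and set
$$\hat\zeta_{n+1}=\hat\zeta_n+\tau\Big(A^{-1}\psi_t(0),\,-\psi(0),\,-\int_0^T\overline{\lambda(t)}\,\psi(t)\,dt\Big).$$

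\begin{proposition}\label{land}
If $\lambda$ is identifying and $\delta=0$, then $\hat\zeta_n\to\zeta$ in $\mathcal X$. Under the assumptions of Theorem \ref{stab}, if $\|\zeta\|_{\mathcal X}\le1$, $\delta>0$ is small and $n=\lceil\delta^{-2}\rceil$, then
$$\|\hat\zeta_n-\zeta\|_{\mathcal X_-}\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$
\end{proposition}

\textbf{Proof of Proposition \ref{land}.}
By Green's formula, the correction equals $\tau\Psi_\lambda^*(y^\delta-\hat y_n)$. The scheme is therefore Landweber's iteration \cite{EHN}. For exact data the error is $-(1-\tau\Psi_\lambda^*\Psi_\lambda)^n\zeta$, which tends to zero when $\Psi_\lambda$ is injective. In general, the spectral theorem gives
$$\|\hat\zeta_n-\zeta\|_{\mathcal X}\le\|\zeta\|_{\mathcal X}+\sqrt{\tau n}\,\delta,\qquad\|\Psi_\lambda(\hat\zeta_n-\zeta)\|_{L^2}\le\frac{\|\zeta\|_{\mathcal X}}{\sqrt{\tau n}}+\delta .$$
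For $n=\lceil\delta^{-2}\rceil$, the error in $\mathcal X_-$ is thus at most $C\varpi(\delta)$.\cqfd

\section{The case of an unknown time profile}

We now let the profile be unknown as well. Some restriction on $q$ is needed. Indeed, suppose that $q=(A-z)v$ with $v\in\mathcal D_0$. The solution $\lambda v$ then shows that the sources $\lambda q$ and $-(\lambda''+z\lambda)v$ cannot be distinguished. We say that $q$ \emph{radiates at every frequency} if $q\notin\Ran(A_0-z)$ for all $z\in\C$.

\begin{theorem}\label{blind}
Let $T>2L$. Let $\lambda_1,\lambda_2\in\mathcal O$, with $\lambda_1$ not mean-periodic. Let $q_1,q_2\in H$ both radiate at every frequency. Suppose that two solutions with sources $\lambda_1q_1$ and $\lambda_2q_2$ have the same output on $(0,T)\times\Gamma$. Then their initial states coincide, and $q_2=cq_1$, $\lambda_1=c\lambda_2$ for some constant $c\ne0$.

If $d\ge2$, the functions that radiate at every frequency form a dense $G_\delta$ set in $H$.
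\end{theorem}

\textbf{Proof of Theorem \ref{blind}.}

\underline{Step 1: proportionality at each frequency.}
The space
$$\mathcal W=\{(\alpha_1,\alpha_2)\in\mathcal O^2:\ \alpha_1q_1-\alpha_2q_2\in\mathcal N\}$$
is closed and translation-invariant. By Proposition \ref{entire}, it contains $(\lambda_1,\lambda_2)$. We claim that, for each $k\in\C$, it contains a nonzero element of $\C^2e^{ikt}$.

Suppose not. By the Hahn--Banach theorem, there are compactly supported measures $\mu_{jl}$, $j,l\in\{1,2\}$, such that $(\mu_{j1},\mu_{j2})$ annihilates $\mathcal W$ and $\int e^{iks}d\mu_{jl}(s)=\delta_{jl}$. The operators
$$M_{jl}\alpha(t)=\int\alpha(t+s)\,d\mu_{jl}(s)$$
commute, and $M_{j1}\lambda_1+M_{j2}\lambda_2=0$ for $j=1,2$. Hence $M_{11}M_{22}-M_{12}M_{21}$ annihilates $\lambda_1$, and so all of $\mathcal T(\lambda_1)=\mathcal O$. But this operator maps $e^{ikt}$ to itself, which is a contradiction.

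Now use Lemma \ref{mono} and the assumption on $q_1$ and $q_2$. For each $z\in\C$ there is a unique number $c(z)$ such that
\begin{equation}\label{cz}
q_2-c(z)q_1\in\Ran(A_0-z),
\end{equation}
and $c(z)\ne0$.

\underline{Step 2: the function $c$ is constant.}
Define $G(z):\mathcal D_0\times\C\to H$ by $G(z)(v,a)=(A-z)v+aq_1$. This operator is injective and has closed range, by \eqref{hautus} and the assumption on $q_1$. If $S$ is a left inverse of $G(z_0)$, then $(SG(z))^{-1}S$ is a holomorphic left inverse of $G(z)$ near $z_0$. Applying it to $q_2$ shows that $c$ is entire.

Let $\varphi=BA^{-1}q_1$, which is nonzero, and let $w=(BA^{-1})^*\varphi\in H$. For $z\notin[0,\infty)$, put
$$F_j(z)=\langle B(A-z)^{-1}q_j,\varphi\rangle_{L^2(\Gamma)}=\langle q_j,w\rangle+z\,\langle(A-z)^{-1}q_j,w\rangle .$$
Then $F_1\not\equiv0$, and \eqref{cz} gives $F_2=cF_1$.

For $g\in H$, the function $k\,\langle(A-k^2)^{-1}g,g\rangle$ has nonnegative imaginary part when $\operatorname{Im}k>0$. It is therefore a quotient of bounded holomorphic functions in this half-plane. By polarization, so are $F_1(k^2)$ and $F_2(k^2)$, and hence $c(k^2)$. As $c(k^2)$ is even, the same holds in the lower half-plane. By Krein's theorem \cite{Levin}, an entire function with these two properties has exponential type. Since $c(k^2)$ has no zeros, it equals $e^{a+bk}$. Since it is even, $b=0$.

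\underline{Step 3: conclusion.}
Taking $z=\omega_n^2$ in \eqref{cz}, for every $n$, gives $q_2=cq_1$. Hence $\lambda_1-c\lambda_2\in\mathcal V_{q_1}$. By Lemma \ref{mono}, this space contains no exponential monomial. By Schwartz's theorem it is $\{0\}$. The two sources are therefore equal, and \eqref{cont} shows that the two solutions coincide.

\underline{Step 4: genericity.}
Let $d\ge2$ and $z_0\in\C$. The quotient $\mathcal D(A)/\mathcal D_0$ has infinite dimension, while $\ker(A-z_0)$ has finite dimension. So we can choose $g_1,g_2\in H$ that are linearly independent modulo $\Ran(A_0-z_0)$. As in Step 2, the operator
$$(v,a)\in\mathcal D_0\times\C^2\longmapsto(A-z)v-a_1g_1-a_2g_2$$
has a holomorphic left inverse for $z$ in a neighborhood of a small closed disc $Q$ centered at $z_0$.

Let $Z_Q=\bigcup_{z\in Q}\Ran(A_0-z)$. This set is closed, by \eqref{hautus} and weak compactness. For fixed $q$, the left inverse shows that the points $a\in\C^2$ with $q+a_1g_1+a_2g_2\in Z_Q$ lie in the image of $Q$ under a holomorphic map. This image has measure zero in $\C^2$, so $Z_Q$ has empty interior. Countably many such discs cover $\C$, and Baire's theorem concludes the proof.\cqfd

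\section{Appendix}

We prove here Proposition \ref{key}. We use the following result of Laurent and L\'eautaud \cite[Theorem 1.1]{LL}. For every $S>2L$ there are $C,\kappa,s_0>0$ such that every solution with zero source satisfies
\begin{equation}\label{LL}
\|U(0)\|_{X_-}\le Ce^{\kappa s}\|Bu\|_{L^2((0,S)\times\Gamma)}+\frac1s\|U(0)\|_X,\qquad s\ge s_0 .
\end{equation}
We apply it on $I'$, whose length is $S=T-4\varepsilon>2L$.

\medskip
\underline{Step 1: solutions with a source.}
Let $v$ be a solution on $I'$ with source $g\in C(I';H)$, and let $V=(v,v')$. Consider the free wave with the same state at $t_0$. By hidden regularity, its output differs from $Bv$ by at most $C\max_{I'}\|g\|$ in $L^2(I'\times\Gamma)$. Moreover,
$$\|V(t_0)\|_X=\|\mathcal AV(t_0)\|_{X_-}\le\|V'(t_0)\|_{X_-}+C\|g(t_0)\| .$$
Hence, for $s\ge\max(s_0,1)$, \eqref{LL} gives
\begin{equation}\label{LLf}
\|V(t_0)\|_{X_-}\le Ce^{\kappa s}\Big(\|Bv\|_{L^2(I'\times\Gamma)}+\max_{I'}\|g\|\Big)+\frac1s\|V'(t_0)\|_{X_-}.
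\end{equation}

\underline{Step 2: iteration.}
For $0\le j\le J$, the function $\phi_J^{(j)}*u$ is a solution on $I'$. Its source is $(\phi_J*f)^{(j)}$ and its output is $\phi_J^{(j)}*Bu$. Put
$$a_j=\|(\phi_J*U)^{(j)}(t_0)\|_{X_-},\qquad b_j=\max_{I'}\|(\phi_J*f)^{(j)}\|+(J/\varepsilon)^j\|Bu\|_{L^2(I\times\Gamma)},$$
and choose
$$\gamma=\max(s_0,e^2/\varepsilon),\qquad R=e^{\kappa\gamma}.$$
For $j<J$, apply \eqref{LLf} to $\phi_J^{(j)}*u$ with $s=\gamma(j+1)$. Use \eqref{tv} and divide by $\gamma^jj!$. Since $\gamma\ge1$, we obtain
$$\frac{a_j}{\gamma^jj!}\le C\,\frac{R^j}{j!}\,b_j+\frac{a_{j+1}}{\gamma^{j+1}(j+1)!},$$
with $C$ independent of $j$ and $J$. Summing from $j=m$ to $J-1$ gives
\begin{equation}\label{tele}
\frac{a_m}{\gamma^mm!}\le C\sum_{j=m}^{J-1}\frac{R^j}{j!}\,b_j+\frac{a_J}{\gamma^JJ!}.
\end{equation}

\underline{Step 3: the output and the remainder.}
The output contributes at most $e^{RJ/\varepsilon}\|Bu\|_{L^2(I\times\Gamma)}$ to the sum in \eqref{tele}. For the last term, \eqref{tv} and the inequality $J^J\le e^JJ!$ give
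$$\frac{a_J}{\gamma^JJ!}\le\Big(\frac e{\varepsilon\gamma}\Big)^J\max_I\|U\|_{X_-}\le e^{-J}\max_I\|U\|_{X_-}.$$
Inserting both bounds in \eqref{tele} proves \eqref{keyest}.\cqfd

\end{document}
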